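# Barrier Formulations of ℓ₀-Norm Optimization Problems Whose Second-Order Points Are All Sparse

Claude

*Autonomous unpublished manuscript*

**Abstract:** Complementarity formulations turn ℓ₀-norm minimization into a smooth nonlinear program. Local solvers often find very sparse solutions of such programs, although for linear constraints every feasible point is second-order stationary in the exact formulation. We show that suitably weighted logarithmic barrier terms, held at a fixed positive weight, can eliminate all poor second-order points. Our main result concerns $m$ random linear inequalities in $n$ bounded variables, where the data are i.i.d. symmetric subgaussian with a density, $n/m\to\infty$, and $(\ln n)^3=o(m)$. With probability tending to one, *every* second-order point of a penalized complementarity formulation with barrier terms is feasible and has at most 3.42 times the minimum number of nonzeros. The ℓ₁-approximation loses a factor of order $\ln(n/m)$ on these instances. If up to $m$ random equations are added, our factor is 4.42. We also prove a deterministic counterpart for conic packing and covering constraints that can be satisfied with multiplicative slack. Every second-order point of a related formulation is exactly complementary and meets the Batson–Spielman–Srivastava sparsity bound, up to a factor that can be chosen arbitrarily close to one.

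**Key words:** *ℓ₀-norm minimization, complementarity constraints, barrier functions, second-order conditions, random instances*

**Mathematics Subject Classification:** *90C33, 90C26, 90C46, 90C51*

## 1 Introduction

Write $\|x\|_0$ for the number of nonzero entries of $x$. The basic sparse optimization problem with linear constraints is

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ \|x\|_0\quad\text{subject to}\quad Ax\ge b,\quad Cx=d,\quad \|x\|_\infty\le M, \tag{1.1}$$

with $A\in\mathbb R^{m\times n}$ and $C\in\mathbb R^{k\times n}$. We allow $k=0$ and denote the optimal value by OPT. Problems of this kind are hard even to approximate [1]. The usual substitute is the linear program

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ \|x\|_1\quad\text{subject to}\quad Ax\ge b,\quad Cx=d. \tag{1.2}$$

Feng, Mitchell, Pang, Shen and Wächter [9] instead rewrote (1.1) with complementarity constraints and passed the result to local nonlinear programming solvers; see also [5]. On random inequality systems, the best solvers returned far sparser points than (1.2), comparable to those from integer programming. The theory in [9] pointed in the opposite direction: every feasible $x$ gives a KKT point of the exact formulation that satisfies the second-order necessary conditions [9, Corollary 3.4]. For a relaxed formulation, limits of local minimizers were shown to be nondominated, but this does not compare them with OPT. It was left open whether a local method on a complementarity formulation can be guaranteed to come near the global minimum.

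We give such a guarantee for the random model of [9] with many more variables than constraints. It holds at every second-order point of the barrier problem (1.3) below, so it depends neither on the starting point nor on the method that reaches such a point. For $k=0$, under the assumptions in the abstract, the following hold with probability tending to one.

| Solution | Number of nonzeros |
|---|---|
| global minimizer of (1.1) | at least $(\ln 2-o(1))\,m/\ln(n/m)$ |
| every second-order point of (1.3), with $\pi M\ge2$ and $\mu=1.81/\ln(n/m)$ | at most $2.37\,m/\ln(n/m)$ |
| solution of (1.2) | $(1/2+o(1))\,m$ |

The barrier acts in two ways. It gives the KKT point a duality gap of $\mu m$, and each large coordinate uses a fixed share of this gap. It also expresses the curvature of the constraints through their multipliers. Dual feasibility keeps the multipliers small, so this curvature cannot stabilize many small coordinates against the bilinear complementarity term.

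That second-order conditions exclude small nonzero entries is a known principle for concave penalties [6, 16]. Guarantees for the stationary points of such penalties [16, 17] concern the estimation of a planted sparse vector, under restricted curvature conditions and sometimes a bound on the objective value. Our instances have hard constraints and no planted solution. For such instances, Xu, Ohzeki and Kabashima [24] study the existence of sparse solutions by the replica method. We know of no earlier approximation ratio that holds for all second-order points of a smooth formulation of (1.1).

The same mechanism works for conic constraints without any randomness, and there it meets the theory of sparsification. Batson, Spielman and Srivastava [3] showed that a sum of rank-one positive semidefinite matrices of order $\nu$ can be approximated with relative error $\varepsilon$ by about $4\nu/\varepsilon^2$ reweighted terms. A version with two families of matrices appears in [4]. For cones with barrier parameter $\nu$, Saunderson [22] obtained $\lceil4\nu/\varepsilon^2\rceil$ terms under an additional condition on the barrier, and $O(\nu^2/\varepsilon^2)$ in general. The order $\nu/\varepsilon^2$ for all such cones is due to Liu, as reported by Friedland [10], who gives a variational existence proof. Reserving slack for undecided coordinates in order to create negative curvature is also a device of recent Kadison–Singer algorithms [8, 13]. Our contribution in this setting is an explicit smooth program in which *every* second-order point meets the bound of [3, 4], up to a factor arbitrarily close to one.

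Section 1.1 introduces the barrier formulation. Section 2 bounds the sparsity of its second-order points under deterministic assumptions. Section 3 verifies these assumptions for random data and proves the main result, Theorem 3.4. Section 4 treats conic constraints, and the last section discusses limitations.

### 1.1 A barrier formulation

Let $x=x^+-x^-$, and let $\xi_j$ be a continuous indicator of the event $x_j=0$. The penalized complementarity formulation of [9] has objective $\mathbf 1^T(\mathbf 1-\xi)+\pi\xi^T(x^++x^-)$, with a penalty parameter $\pi>0$. It can have very poor local minimizers. For example, any feasible $x$ with $\min_j|x_j|>1/\pi$ gives one, with $\xi=0$. We add barrier terms for $0\le\xi\le\mathbf 1$ and for $Ax\ge b$:

$$\begin{array}{ll}\underset{x^\pm,\,\xi}{\text{minimize}} & \displaystyle \mathbf 1^T(\mathbf 1-\xi)+\pi\,\xi^T(x^++x^-)-\sum_{j=1}^n\ln\big(\xi_j(1-\xi_j)\big)-\mu\sum_{i=1}^m\ln(Ax-b)_i\\[2mm] \text{subject to} & Cx=d,\qquad 0\le x^\pm\le M\mathbf 1 .\end{array}\tag{1.3}$$

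This is an interior-penalty subproblem of the kind used in [14], with two differences. The rows of $A$ have their own barrier weight $\mu>0$, and the bounds on $x^\pm$ remain explicit. The domain of the objective is given by $0<\xi<\mathbf 1$ and $Ax>b$, so every feasible point of (1.3) yields a feasible $x$ for (1.1). The sublevel sets are compact. Hence a global minimizer exists whenever some feasible point of (1.1) has $Ax>b$.

**Definition 1.1.** Consider minimizing a $C^2$ function $\Phi$ with open domain, subject to $Ew=f$ and bounds on $w$. Let $\delta\ge0$. A feasible point $w$ is a *$\delta$-second-order point* if the following hold.

1. For some $\zeta$, the $j$th entry of $\nabla\Phi(w)-E^T\zeta$ is at least $-\delta$ whenever $w_j$ is below its upper bound, and at most $\delta$ whenever $w_j$ is above its lower bound.
2. $v^T\nabla^2\Phi(w)v\ge-\delta\|v\|_2^2$ for every $v$ that satisfies $Ev=0$ and vanishes on the variables at their bounds.

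For $\delta=0$ we speak of a *second-order point*.

Every local minimizer is a second-order point. Condition 2 involves only a subspace, so it is weaker than the necessary condition on the critical cone and can be checked by an eigenvalue computation.

## 2 Second-Order Points for Linear Constraints

Throughout Sections 2 and 3 we assume $\pi M\ge2$, and we set

$$g=\frac{\sqrt5-1}{2},\qquad \Omega=g^{-2}+g^{-4},\qquad \varphi(\xi)=1+\frac1\xi-\frac1{1-\xi}.$$

The function $\varphi$ is strictly decreasing on $(0,1)$. From $g^2=1-g$ we get

$$\varphi(g)=0,\qquad\varphi(g^2)=2,\qquad g^2\Omega=\frac{5+\sqrt5}{2},\qquad\frac1{2g^2}=\frac{3+\sqrt5}{4}.$$

We call an index $j$ *large* if $\pi|x_j|\ge2$, and *small* if $0<\pi|x_j|<2$.

### 2.1 KKT conditions

At a KKT point of (1.3), let $\zeta$ be the multiplier of $Cx=d$, and put

$$\lambda_i=\frac{\mu}{(Ax-b)_i},\qquad z=A^T\lambda+C^T\zeta .$$

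The derivative of the Lagrangian with respect to $x_j^\pm$ is $\pi\xi_j\mp z_j$. Stationarity in $\xi_j$ reads

$$\pi(x_j^++x_j^-)=\varphi(\xi_j). \tag{2.1}$$

**Lemma 2.1.** *Let $\bar x$ be feasible for (1.1). At every KKT point of (1.3):*

(a) *$x_j^+x_j^-=0$ for all $j$;*

(b) *at most $(\mu m+\pi\|\bar x\|_1)/(2g^2)$ indices are large;*

(c) *$|z_j|\le\pi g$ if $j$ is not large, and $-\varphi'(\xi_j)\le\Omega$ if $j$ is small.*

*Proof.* If $x_j^+$ and $x_j^-$ were both positive, both numbers $\pi\xi_j\mp z_j$ would be nonpositive, although their sum is positive. This proves (a), so (2.1) becomes $\pi|x_j|=\varphi(\xi_j)$. The KKT conditions also give

$$|z_j|\le\pi\xi_j\ \text{ if }|x_j|<M,\qquad \operatorname{sign}(x_j)\,z_j\ge\pi\xi_j\ \text{ if }x_j\neq0 .$$

Let $e_j=\max\{0,|z_j|-\pi\xi_j\}$, which vanishes unless $|x_j|=M$. Then

$$z_jx_j=\pi\xi_j|x_j|+Me_j,\qquad z_j\bar x_j\le\pi|\bar x_j|+Me_j .$$

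Moreover $z^T(x-\bar x)=\lambda^T(Ax-A\bar x)\le\lambda^T(Ax-b)=\mu m$. Therefore

$$\sum_{j=1}^n\pi\xi_j|x_j|\le\mu m+\pi\|\bar x\|_1 . \tag{2.2}$$

The $j$th term equals $\xi_j\varphi(\xi_j)=1-\xi_j^2/(1-\xi_j)$, which is decreasing in $\xi_j$. A large index has $\xi_j\le g^2$, so it contributes at least $2g^2$. This proves (b).

If $j$ is not large, then $|x_j|<M$ and $\xi_j\le g$, so $|z_j|\le\pi g$. If $j$ is small, then $\xi_j\in(1-g,g)$. The convex function $-\varphi'(\xi)=\xi^{-2}+(1-\xi)^{-2}$ equals $\Omega$ at both ends of this interval, which proves (c). □

### 2.2 Second-order conditions

For $\lambda\in\mathbb R^m_+$, let $\|\lambda\|_{(r)}$ be the Euclidean norm of $\lambda$ after its $r$ largest entries are deleted. This truncation is needed because the multipliers may concentrate on a few rows. Write $A_J$ and $C_J$ for the submatrices with column set $J$. We use two assumptions, with positive numbers $\kappa,q,\sigma$ and positive integers $r,h$ such that $h>2r$.

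**(A1)** For all $\lambda\in\mathbb R^m_+$ and $\zeta\in\mathbb R^k$, more than $\kappa$ indices $j$ satisfy $|(A^T\lambda+C^T\zeta)_j|\ge q\|\lambda\|_{(r)}$.

**(A2)** For every set $J$ of $k+h$ indices there is a $(k+h)\times h$ matrix $U$ with orthonormal columns such that $C_JU=0$, and all but at most $r$ rows of $A_JU$ have squared norm at most $\sigma^2(h-2r)$.

**Theorem 2.2.** *Suppose that (A1) and (A2) hold, that $\bar x$ is feasible for (1.1), and that*

$$\kappa\ge\frac{\mu m+\pi\|\bar x\|_1}{2g^2},\qquad \mu q^2>g^2\,\Omega\,\sigma^2 . \tag{2.3}$$

*Then every second-order point of (1.3) satisfies $\|x\|_0<\kappa+k+h$.*

*Proof.* By Lemma 2.1(b), at most $\kappa$ indices are large. So one of the indices provided by (A1) is not large, and Lemma 2.1(c) gives

$$q\|\lambda\|_{(r)}\le\pi g. \tag{2.4}$$

Suppose there is a set $J$ of $k+h$ small indices, and take $U$ from (A2). Let $I$ consist of the exceptional rows in (A2) and the rows of the $r$ largest entries of $\lambda$. The positive semidefinite form

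$$y\mapsto\sum_{i\notin I}\lambda_i^2\,(A_JUy)_i^2,\qquad y\in\mathbb R^h,$$

has trace at most $\sigma^2(h-2r)\|\lambda\|_{(r)}^2$. The subspace on which $(A_JUy)_i=0$ for all $i\in I$ has dimension at least $h-2r$. Averaging over an orthonormal basis of this subspace, we find a unit vector $v=Uy$ with

$$C_Jv=0,\qquad\sum_{i=1}^m\lambda_i^2(A_Jv)_i^2\le\sigma^2\|\lambda\|_{(r)}^2 . \tag{2.5}$$

For $j\in J$, move $x_j$ at rate $v_j$ by changing whichever of $x_j^\pm$ is positive. That variable lies strictly between its bounds. At the same time, move $\xi_j$ at rate $\dot\xi_j=-\pi\operatorname{sign}(x_j)v_j/\Omega$. This direction is admissible in Definition 1.1, and the second derivative of the objective along it is

$$\frac1\mu\sum_i\lambda_i^2(A_Jv)_i^2+2\pi\sum_{j\in J}\operatorname{sign}(x_j)v_j\dot\xi_j-\sum_{j\in J}\varphi'(\xi_j)\dot\xi_j^{\,2}.$$

By (2.4), (2.5) and Lemma 2.1(c), this is at most

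$$\frac{\sigma^2\pi^2g^2}{\mu q^2}-\frac{2\pi^2}{\Omega}+\frac{\pi^2}{\Omega}, \tag{2.6}$$

which is negative by (2.3). This contradicts condition 2. Hence fewer than $k+h$ indices are small. □

### 2.3 Inexact solutions

The conclusion tolerates errors that do not depend on the dimensions.

**Proposition 2.3.** *There are $\delta_0,\Gamma>0$, depending only on $\pi$ and $M$, with the following property. For $\delta\le\delta_0$, Theorem 2.2 holds for $\delta$-second-order points, provided both right-hand sides in (2.3) are multiplied by $1+\Gamma\delta$.*

*Proof.* All implied constants depend only on $\pi$ and $M$. Equation (2.1) now holds up to $\delta$, so $\xi_j$ is bounded below by a positive constant. For small $\delta$ we thus have $\pi\xi_j>\delta$, which again gives $x_j^+x_j^-=0$. Since $\varphi'\le-8$, we have $\xi_j=\varphi^{-1}(\pi|x_j|)+O(\delta)$.

With $e_j=\max\{0,|z_j|-\pi\xi_j-\delta\}$, the argument for (2.2) gives

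$$\sum_j(\pi\xi_j-\delta)|x_j|\le\mu m+(\pi+\delta)\|\bar x\|_1 .$$

Every term is nonnegative, and a large index contributes at least $2g^2-O(\delta)$. So at most $\kappa$ indices are large if $\Gamma$ is large enough.

The bounds in Lemma 2.1(c) increase by $O(\delta)$. Hence (2.6) becomes

$$(1+O(\delta))\frac{\sigma^2\pi^2g^2}{\mu q^2}-\frac{\pi^2}{\Omega}+O(\delta).$$

The direction has squared norm $1+\pi^2/\Omega^2$. For $\Gamma$ large and $\delta_0$ small, the displayed bound is below $-\delta(1+\pi^2/\Omega^2)$, which gives the same contradiction. □

## 3 Random Instances

We work in the following model.

**(R)** The entries of $A,b,C,d$ are independent copies of a fixed random variable that is symmetric, is subgaussian, has a density, and has variance one. The numbers $\pi$ and $M$ are fixed, with $\pi M\ge2$. As $m\to\infty$,

$$0\le k\le m,\qquad L:=\ln(n/m)\to\infty,\qquad(\ln n)^3=o(m).$$

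The ratio $n/m$ may grow arbitrarily slowly. The distribution used in [9, Section 5.1], uniform on $[-1,1]$, is covered: multiplying all data by $\sqrt3$ changes the objective of (1.3) only by a constant. We write "w.h.p." for "with probability tending to one".

### 3.1 Verification of the assumptions

Put $\tau=(m/\ln^3n)^{1/5}$, which tends to infinity, and let

$$h=\lceil m/(\tau\ln n)\rceil,\qquad r=\lceil\tau^2\ln^2n\rceil .$$

Then

$$\ln n=o(r),\qquad r=o(h),\qquad h=o(m/L),\qquad m\ln n=o(hr). \tag{3.1}$$

The first lemma is a sharp-constant form of a familiar property of random polytopes [15]. The use of Vapnik–Chervonenkis theory for this purpose follows [19].

**Lemma 3.1.** *Assume (R) and fix $\eta\in(0,1/4)$. W.h.p., (A1) holds for every $\kappa\le m$, with $q^2=2(1-3\eta)L$.*

*Proof.* Let $(a,c)\in\mathbb R^m\times\mathbb R^k$ be distributed as a column of $A$ stacked on a column of $C$. We first show that for large $m$, uniformly in $\lambda\ge0$ and $\zeta$,

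$$\mathbb P\big(\lambda^Ta+\zeta^Tc\ge q\|\lambda\|_{(r)}\big)\ge p:=\tfrac12e^{-(1-\eta)L}. \tag{3.2}$$

If $\|\lambda\|_{(r)}=0$, this follows from symmetry. Otherwise, obtain $\lambda'$ by capping the entries of $\lambda$ at its $r$th largest entry. Scale $(\lambda,\zeta)$ so that $\|\lambda'\|_2=1$. Then $\|\lambda\|_{(r)}\le1$ and $(\lambda_i')^2\le1/r$ for all $i$.

Let $Z$ be standard normal. Fix $\theta$ so large that $\frac12\mathbb P(Z\ge\theta)\ge e^{-(1+\eta)\theta^2/2}$, and put

$$B=\lfloor2(1-2\eta)L/\theta^2\rfloor .$$

Split the indices into $B$ groups by assigning each in turn to the group with the least sum of $(\lambda_i')^2$. The final sums differ by at most $1/r$. Since $B=o(r)$, each sum is $(1+o(1))/B$.

By the Berry–Esseen theorem, each group satisfies $\sum\lambda_i'a_i\ge\theta/\sqrt B$ with probability $\mathbb P(Z\ge\theta)+o(1)$, uniformly in $\lambda$. The groups are independent, and $\theta\sqrt B\ge q$ for large $m$. Hence

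$$\mathbb P(\lambda'^Ta\ge q)\ge e^{-(1+\eta)\theta^2B/2}\ge e^{-(1-\eta)L}.$$

The event $(\lambda-\lambda')^Ta+\zeta^Tc\ge0$ has probability at least $1/2$. Given $c$, both events are increasing in $a$, so they are positively correlated by Harris's inequality [12]. This proves (3.2).

We now use the relative deviation inequality [2]. Let $\mathbb P_n$ be the empirical measure of $n$ independent samples, and consider a class of sets of VC dimension at most $V\le 2n$. Then

$$\mathbb P\Big(\exists H:\ \mathbb P(H)-\mathbb P_n(H)>\epsilon\sqrt{\mathbb P(H)}\Big)\le4\,(2en/V)^Ve^{-n\epsilon^2/4}.$$

Apply it to halfspaces in $\mathbb R^{m+k}$, with $V=3m$ and $\epsilon=\sqrt p/2$. The right side is at most $4\exp\big(3m(L+1)-me^{\eta L}/32\big)$, which tends to zero. So w.h.p. every halfspace of probability at least $p$ contains at least $np/2>m$ columns. □

**Lemma 3.2.** *Assume (R) and fix $\eta\in(0,1/4)$. W.h.p., (A2) holds with $\sigma^2=1+\eta$, and (1.1) has a feasible point with $A\bar x>b$ and $\|\bar x\|_1=O(\sqrt m)$.*

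*Proof.* Condition on $C$. For each $J$, fix $h$ orthonormal vectors in the kernel of $C_J$ as the columns of $U$. For large $m$ we have $(1+\eta)(h-2r)\ge(1+\eta/2)h$.

By the Hanson–Wright inequality [21], a row of $A_JU$ has squared norm above $(1+\eta/2)h$ with probability at most $2e^{-\gamma h}$. Here $\gamma>0$ depends only on $\eta$ and the distribution. The rows are independent, so (A2) fails with probability at most

$$n^{k+h}\,m^r\,(2e^{-\gamma h})^r .$$

This tends to zero by (3.1).

Let $G$ be $A$ stacked on $C$. Its least singular value is at least $\sqrt n-O(\sqrt m)$ w.h.p. [23, Theorem 4.6.1], and $\|(b+\mathbf 1,d)\|_2=O(\sqrt m)$ w.h.p. The least-norm solution of $G\bar x=(b+\mathbf 1,d)$ therefore has $\|\bar x\|_2=O(\sqrt{m/n})$. This gives $\|\bar x\|_\infty\le M$ and $\|\bar x\|_1=O(\sqrt m)$. □

### 3.2 Comparison with the global minimum

The lower bound is a counting argument in the style of Cover [7].

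**Proposition 3.3.** *Assume (R) and fix $\beta\in(0,\ln2)$. W.h.p., $\mathrm{OPT}\ge\max\{k,\ \beta m/L\}$.*

*Proof.* Almost surely $d$ is not in the span of fewer than $k$ columns of $C$, so $\mathrm{OPT}\ge k$.

Let $N=\lfloor\beta m/L\rfloor$, and suppose $\mathrm{OPT}\le N$. Then $\{y:A_Sy\ge b\}$ is nonempty for some set $S$ of size $N$. Almost surely $A_S$ has full column rank, so this polyhedron has a vertex, determined by $N$ rows.

Fix $S$ and these $N$ rows, and condition on their entries. By symmetry, each other row is satisfied at the resulting point with probability $1/2$, independently. Thus

$$\mathbb P(\mathrm{OPT}\le N)\le\binom nN\binom mN2^{-(m-N)}\le\exp\big(N(L+O(\ln L))-m\ln2\big)\to0 .\qquad\square$$

**Theorem 3.4.** *Assume (R). Fix $\alpha>(5+\sqrt5)/4$, set $\mu=\alpha/L$, and let $\delta=\delta(m)\ge0$ tend to zero. W.h.p., (1.3) has a global minimizer, and every $\delta$-second-order point of (1.3) yields a feasible point $x$ of (1.1) with*

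$$\|x\|_0\le k+\Big(\frac{3+\sqrt5}{4}\,\alpha+o(1)\Big)\frac{m}{L}. \tag{3.3}$$

*In particular, for $\alpha=1.81$, w.h.p. all these points satisfy*

$$\|x\|_0\le3.42\cdot\mathrm{OPT}\ \text{ if }k=0,\qquad\|x\|_0\le4.42\cdot\mathrm{OPT}\ \text{ in general.}$$

*Proof.* Choose $\eta\in(0,1/4)$ with $2\alpha(1-3\eta)>(1+\eta)(5+\sqrt5)/2$. Take $q,\sigma,\bar x$ from Lemmas 3.1 and 3.2. Since $A\bar x>b$, a global minimizer exists. For large $m$ we have $\mu q^2>(1+\Gamma\delta)g^2\Omega\sigma^2$.

Since $\sqrt m=o(m/L)$, the number

$$\kappa=(1+\Gamma\delta)\,\frac{\mu m+\pi\|\bar x\|_1}{2g^2}=\Big(\frac{3+\sqrt5}{4}\,\alpha+o(1)\Big)\frac mL$$

is less than $m$. Proposition 2.3 and $h=o(m/L)$ now give (3.3).

The ratios follow from Proposition 3.3, because $1.81>(5+\sqrt5)/4$ and $1.81\,(3+\sqrt5)/(4\ln2)<3.419$. □

### 3.3 Comparison with the ℓ₁-approximation

The sparsity of the solution of (1.2) can be found exactly by sign invariance, a classical tool for random linear programs [18].

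**Proposition 3.5.** *Let $n\ge m+k$, and let the entries of $A,b,C,d$ be independent with a common symmetric density. Almost surely (1.2) has a unique solution. Its number of nonzeros is distributed as $k+\mathrm{Binomial}(m,1/2)$.*

*Proof.* For a set $T$ of rows of $A$, consider minimizing $\|x\|_1$ subject to $(Ax-b)_T=0$ and $Cx=d$. Almost surely all these programs are primal and dual nondegenerate. More precisely, each has:

- a unique solution $x(T)$, with exactly $|T|+k$ nonzeros;
- unique multipliers $\lambda_i(T)$, $i\in T$, all of them nonzero;
- $(Ax(T)-b)_i\ne0$ for all $i\notin T$.

Indeed, each exception requires one of finitely many nonzero rational functions of the data to vanish.

Define a sign vector $s(T)$ by taking the sign of $\lambda_i(T)$ for $i\in T$, and the sign of $(Ax(T)-b)_i$ otherwise. For $s\in\{\pm1\}^m$, multiply row $i$ of $(A,b)$ by $s_i$. The resulting instance of (1.2) has a solution. If $T$ is its active set, that solution must be $x(T)$, and the KKT conditions force $s=s(T)$.

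Hence $T\mapsto s(T)$ is onto, and therefore bijective. So each of the $2^m$ instances has a unique solution, and each active set occurs exactly once. Independent uniform signs preserve the distribution of the data, so the active set is uniformly distributed. □

For $k=0$ under (R), the solution of (1.2) therefore has more than $(L/5)\cdot\mathrm{OPT}$ nonzeros w.h.p. Proposition 3.5 also agrees with the ℓ₁ results in [9], where the sample means are 14.32 for $m=30$ and 149.33 for $m=300$.

## 4 A Conic ℓ₀-norm Minimization Problem

We now drop all randomness. The notation in this section is independent of Sections 2 and 3.

For $i=1,2$, let $K_i$ be a proper cone with a $\nu_i$-logarithmically homogeneous self-concordant barrier $F_i$. Consider

$$\underset{x\ge0}{\text{minimize}}\ \ \|x\|_0\quad\text{subject to}\quad Px-b\in K_1,\quad c-Qx\in K_2 . \tag{4.1}$$

We assume that $P$ has columns $p_j\in K_1$, that $Q$ has columns $q_j\in K_2\setminus\{0\}$, and that $b\in\operatorname{int}K_1$ and $c\in\operatorname{int}K_2$. We also assume *slack* $\rho>1$, meaning that some $\bar x\ge0$, possibly dense, satisfies

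$$P\bar x-\rho b\in K_1,\qquad c-Q\bar x\in K_2 . \tag{4.2}$$

Such a barrier $F$ for a cone $K$ is convex, has a positive definite Hessian, and tends to infinity at the boundary. For $e\in\operatorname{int}K$ and $a\in K$ it satisfies [20, Theorems 5.4.3 and 5.1.14]

$$\langle-\nabla F(e),e\rangle=\nu,\qquad\nabla^2F(e)[a,a]^{1/2}\le\langle-\nabla F(e),a\rangle . \tag{4.3}$$

### 4.1 The formulation

Define

$$N=\Big(\frac{\sqrt{\rho\nu_1}+\sqrt{\nu_2}}{\sqrt\rho-1}\Big)^2,\qquad s=\sqrt{\nu_1/N},\qquad t=\sqrt{\nu_2/N}.$$

Then $s<1$ and $\sqrt\rho=(1+t)/(1-s)$. We charge the complementarity residual $\xi\circ x$ (the componentwise product) against both constraints, through the vectors

$$u=x-\frac{t}{1+t}\,\xi\circ x,\qquad v=x+\frac{s}{1-s}\,\xi\circ x .$$

The function $\omega(y)=-s^{-1}\ln(1-sy)-t^{-1}\ln(1+ty)$ is convex and increasing on $[0,1]$, with $\omega(0)=0$. The formulation is

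$$\underset{x\ge0,\ 0\le\xi\le\mathbf 1}{\text{minimize}}\quad\sum_{j=1}^n\omega(1-\xi_j)+\frac\mu sF_1(Pu-b)+\frac\mu tF_2(c-Qv). \tag{4.4}$$

Since $u\le x\le v$, every feasible point of (4.4) is strictly feasible for (4.1). The point $(\bar x/\sqrt\rho,0)$ is feasible for (4.4). The feasible set is bounded, because $K_2$ is pointed and every $q_j$ is nonzero. Hence a global minimizer exists.

### 4.2 Second-order points

**Theorem 4.1.** *Assume (4.2), and let $\mu>1$. At every second-order point of (4.4), the vector $\mathbf 1-\xi$ is the indicator of the support of $x$, and*

$$\|x\|_0\le\mu\,\Big(\frac{\sqrt{\rho\nu_1}+\sqrt{\nu_2}}{\sqrt\rho-1}\Big)^2 .$$

*Proof.* Put

$$\lambda_1=-\frac\mu s\nabla F_1(Pu-b),\qquad\lambda_2=-\frac\mu t\nabla F_2(c-Qv).$$

By (4.3), $\lambda_i$ lies in the dual cone of $K_i$. Moreover $\ell_j:=\langle\lambda_1,p_j\rangle\ge0$ and $h_j:=\langle\lambda_2,q_j\rangle>0$.

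*First-order conditions.* Fix $j$ and suppress it. Write $y=1-\xi$, $\alpha=1+ty$ and $\beta=1-sy$. Then

$$u=\frac{x\alpha}{1+t},\qquad v=\frac{x\beta}{1-s},\qquad\omega'(y)=y\Big(\frac t\alpha+\frac s\beta\Big).$$

The derivative of the objective in $x$ is $h\beta/(1-s)-\ell\alpha/(1+t)$. It is nonnegative, and it vanishes if $x>0$. Since $\beta\le1\le\alpha$, this gives

$$\ell\le\sqrt\rho\,h,\qquad w:=\ell u=hv . \tag{4.5}$$

The derivative in $y$ is then $(t/\alpha+s/\beta)(y-w)$, so $y=\min\{1,w\}$. In particular, $y=0$ exactly when $x=0$.

*No fractional indicators.* Suppose $0<y<1$, so that $x>0$ and $w=y$. Consider the line $(x(1+\tau\theta),\,y+\tau)$, where

$$\theta=\frac{1+sty^2}{y\alpha\beta}.$$

Along this line, $u$ is multiplied by $(1+\tau\theta)(1+\tau t/\alpha)$, and $v$ by $(1+\tau\theta)(1-\tau s/\beta)$. By (4.3), the second derivative of the objective at $\tau=0$ is at most

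$$\omega''(y)+\frac{sy^2}\mu\Big(\theta+\frac t\alpha\Big)^2+\frac{ty^2}\mu\Big(\theta-\frac s\beta\Big)^2-2y\theta\Big(\frac t\alpha+\frac s\beta\Big). \tag{4.6}$$

Direct calculation gives

$$\theta+\frac t\alpha=\frac1{y\beta},\qquad\theta-\frac s\beta=\frac1{y\alpha},$$

$$y\theta\Big(\frac t\alpha+\frac s\beta\Big)=\frac{(s+t)(1+sty^2)}{\alpha^2\beta^2}=\frac s{\beta^2}+\frac t{\alpha^2}=\omega''(y).$$

Thus (4.6) equals $(1/\mu-1)\,\omega''(y)<0$, a contradiction. It follows that $x_j>0$ implies $\xi_j=0$ and $w_j\ge1$. In particular $u=v=x$.

*Counting.* Let $W=\sum_jw_j$. Then $\|x\|_0\le W=\langle\lambda_1,Px\rangle=\langle\lambda_2,Qx\rangle$. The first identity in (4.3) gives

$$\langle\lambda_1,b\rangle=W-\mu Ns,\qquad\langle\lambda_2,c\rangle=W+\mu Nt .$$

By (4.2) and (4.5),

$$\rho\,\langle\lambda_1,b\rangle\le\sum_j\ell_j\bar x_j\le\sqrt\rho\sum_jh_j\bar x_j\le\sqrt\rho\,\langle\lambda_2,c\rangle .$$

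Hence $(1+t)(W-\mu Ns)\le(1-s)(W+\mu Nt)$, which simplifies to $W\le\mu N$. □

For $\mu$ close enough to one, the bound is $\|x\|_0\le\lfloor N\rfloor$. The theorem is informative when the barrier parameters are much smaller than the dimensions of the cones, as for semidefinite and second-order cones. It also applies to general conic inequalities.

**Corollary 4.2.** *Let $K_1=K_2=K$ have barrier parameter $\nu$. Let $\mu>1$, $0<\varepsilon<1$ and $\rho=(1+\varepsilon)/(1-\varepsilon)$. In each case below, every second-order point of (4.4) has the stated property and has at most $\mu\nu\,(1+\sqrt{1-\varepsilon^2})^2/\varepsilon^2$ nonzeros.*

(a) *Let $a_1,\dots,a_n\in K\setminus\{0\}$ have sum $e\in\operatorname{int}K$. Take $p_j=q_j=a_j$, $b=(1-\varepsilon)e$ and $c=(1+\varepsilon)e$. Then $\sum_jx_ja_j$ lies between $(1-\varepsilon)e$ and $(1+\varepsilon)e$ in the order of $K$.*

(b) *Write any matrix $A$ as $P-Q$, with $p_j,q_j\in\operatorname{int}K$. Suppose a nonzero $\hat x\ge0$ satisfies $A\hat x-f-\varepsilon(P+Q)\hat x\in K$. Take $b=(1-\varepsilon)P\hat x$ and $c=(1+\varepsilon)Q\hat x$. Then $Ax-f\in K$.*

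*Proof.* Condition (4.2) holds with $\bar x=(1+\varepsilon)\mathbf 1$ in (a), and with $\bar x=(1+\varepsilon)\hat x$ in (b). In both cases $N=\nu(1+\sqrt{1-\varepsilon^2})^2/\varepsilon^2$. In (b), the vector

$$Ax-f=(Px-b)+(c-Qx)+\big(A\hat x-f-\varepsilon(P+Q)\hat x\big)$$

is a sum of three elements of $K$. □

For the semidefinite cone, $N=D\nu$ corresponds to $\rho=(\sqrt D+1)^2/(\sqrt D-1)^2$, which is the "twice-Ramanujan" ratio of [3].

### 4.3 Reaching a second-order point

Let $B(x)=\frac\mu sF_1(Px-b)+\frac\mu tF_2(c-Qx)$, and evaluate $\ell_j$ and $h_j$ at $u=v=x$. Start at a minimizer of the convex function $B$ over $x\ge0$, and repeat the following steps.

1. If some $x_j>0$ has $x_j\ell_j<1$, set $x_j=0$. Otherwise, if some $x_j=0$ has $\ell_j>\sqrt\rho\,h_j$, set $x_j=\mu/((1-s)\ell_j)$. If neither case occurs, stop.
2. Minimize $B$ over the nonnegative vectors that vanish outside the current support.

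**Proposition 4.3.** *Assume (4.2), and let $\mu>1$. With exact convex minimizations, the method stops after at most $n(\mu+1)/(\mu-1)$ changes in Step 1. Its output, with $\xi$ the indicator of the zero entries, is a second-order point of (4.4).*

*Proof.* By (4.3), $\exp(-F)$ is convex along every direction $a\in K$, and it tends to zero at the boundary. Let $l=\langle-\nabla F(e),a\rangle$. The tangent inequality shows that if $1+\tau l>0$, then

$$e+\tau a\in\operatorname{int}K\quad\text{and}\quad F(e+\tau a)\le F(e)-\ln(1+\tau l). \tag{4.7}$$

Consider $\Psi(x)=B(x)+\omega(1)\|x\|_0$, which Step 2 does not increase. At the start of Step 1 we have $\ell_j=h_j$ on the support.

By (4.7), a deletion with $w=x_j\ell_j<1$ raises $B$ by at most $\mu\,\omega(w/\mu)\le\omega(1)$. So it does not increase $\Psi$. An insertion changes $B$ by at most

$$\frac\mu s\ln(1-s)+\frac\mu t\ln(1+t)=-\mu\,\omega(1),$$

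so it lowers $\Psi$ by at least $(\mu-1)\omega(1)$.

Initially $\Psi\le\min B+n\,\omega(1)$, and always $\Psi\ge\min B$. Hence there are at most $n/(\mu-1)$ insertions and at most $n+n/(\mu-1)$ deletions.

At termination, the first-order conditions computed in the proof of Theorem 4.1 hold. Every $\xi_j$ is at a bound and the objective is convex in $x$, so condition 2 of Definition 1.1 holds as well. □

## 5 Conclusions and Outlook

In the exact complementarity formulation of a linear problem, second-order stationarity says nothing about sparsity. With suitable barrier terms it can certify approximate global optimality. On wide random linear systems, every second-order point is within a small constant factor of the optimum, while the ℓ₁-approximation of the inequality systems loses an unbounded factor. For conic packing and covering constraints with slack, every second-order point obeys the classical linear sparsification bound.

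The results have three limitations. First, they concern weighted barriers held at a positive weight, with explicit bounds on the sparse variables. They are not theorems about the default settings of the codes tested in [9]. Second, Theorem 3.4 is asymptotic and gives no useful number at the ratios $n/m\le10/3$ used there. Third, we prove an iteration bound only for (4.4). It remains to be seen whether methods for second-order points, such as that of [11], can be adapted to solve (1.3) with a comparable bound.

It is also open whether a natural smooth formulation can bring the factor 3.42 down to one. For computation, the analysis suggests controlling the barrier weight of the constraints separately from the others, and reading off the support before that weight is driven to zero. We have not tested this numerically.
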